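# A polynomial time method for the proper learning of Gaussian mixtures with unequal variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a mixture of $k$ normal distributions is among the oldest problems in statistical learning. It is nevertheless open whether a univariate mixture can be learned to total variation error $\epsilon$, by a mixture with the same number of components, in time polynomial in $k$ and $1/\epsilon$. The task has been conjectured to be hard, because even for comparable variances it requires a sparse solution to an apparently unstructured polynomial system. We give a polynomial time algorithm for all mixtures whose standard deviations lie in a known range of fixed ratio. The means and weights are arbitrary, and no separation is assumed. The main step recovers $k$ components with unequal variances from $O(k)$ moments in $2^{O(k)}$ operations. It adds one parameter to each component, which makes the moment map injective, and follows the unique solution along a random path.

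*Keywords:* Gaussian Mixtures, Proper Learning, Method of Moments, Heat Polynomials, Dynamic Programming.

## 1 Introduction

Gaussian mixtures are a standard model for data drawn from several subpopulations. One may ask to learn their parameters, to learn their density by any means, or to learn their density *properly*, that is, by a mixture with no more components than the truth. In one dimension the first task needs exponentially many observations in the number of components $k$ (Moitra and Valiant, 2010). The second can be solved in nearly linear time by piecewise polynomials (Acharya et al., 2017). We study the third.

Several proper learners have been developed in learning theory. Those of Daskalakis and Kamath (2014) and Acharya et al. (2014) search a grid, which for general $k$ costs $(k/\epsilon)^{O(k)}$. Li and Schmidt (2017) achieve $(k\log(1/\epsilon))^{O(k^4)}+\tilde O(k/\epsilon^2)$, and record the existence of a $\mathrm{poly}(k,1/\epsilon)$ algorithm as an open problem. Liu, Li and Moitra (2022) reach polynomial time by returning $\tilde O(k)$ components. They conjecture that the problem is hard if no additional components are allowed. Their evidence is the well-conditioned case of nearby means and comparable variances, for which they see no alternative to brute force.

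In statistics, a common variance is handled by moment methods based on Gauss quadrature (Lindsay, 1989; Wu and Yang, 2020). He and Cheng (2026) treat a common covariance in high dimension for fixed $k$. These methods rely on each component having a single unknown location. With unequal variances the moment equations have many complex solutions (Améndola, Faugère and Sturmfels, 2016), which have been computed by homotopy continuation (Lindberg, Améndola and Rodriguez, 2021).

Our contribution has two parts. First, we solve the noisy moment problem with unequal variances in time singly exponential in the number of moments. Only $O(\log(k/\epsilon))$ moments matter in any one part of the line, so this cost is polynomial in $k/\epsilon$. Second, we deduce a proper learner with running time $\mathrm{poly}(k/\epsilon)$ whenever the standard deviations lie in a range of fixed ratio. This resembles the constraint used to make the mixture likelihood bounded (Hathaway, 1985). It settles the open problem for this class, which includes the well-conditioned mixtures. We do not settle it for unbounded ratios.

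Several ingredients have a history. Counting zeros along the heat flow goes back to Sturm, and was used for mixtures by Kalai, Moitra and Valiant (2010). Bounding the cost of a random homotopy by integral geometry follows Shub and Smale (1994) and Beltrán and Pardo (2009). Gaussian windows and Carathéodory's theorem are used as in Liu, Li and Moitra (2022).

Section 2 represents components as points in a plane. Section 3 describes the algorithm, and Section 4 states its guarantees. The appendix proves the propositions and theorems, and the supplementary material proves the lemmata.

## 2 A Modelling Framework for Unequal Variances

Let $D$ be a sufficiently large multiple of four. The symbols $c,C$ denote positive constants which may change between lines. We count arithmetic operations on real numbers, including elementary functions and uniform random draws.

A *node* is a point $z=(x,t)\in\mathbb R^2$. We write $|z|=|x|+|t|^{1/2}$, use the metric $d(z,z')=|z-z'|$, and denote its closed balls by $B(z,r)$. For $G\sim N(0,1)$, put
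$$H_i(x,t)=\mathbb E\big(x+\sqrt{t/D}\,G\big)^i,\qquad h(z)=(H_0(z),\dots,H_{D-1}(z)).$$
Thus $h(z)$ lists the moments of $N(x,t/D)$. Each $H_i$ is a polynomial, defined also for $t<0$, and $|H_i(z)|\le |z|^i$ for $i\le D$. A measure with weights $w(z)$ has *moment vector* $\sum_z w(z)h(z)$.

A *heat polynomial* is a sum $P=\sum_i a_iH_i$ of degree at most $D$. It solves $P_t=P_{xx}/(2D)$. The class is preserved by translations and by the dilations $(x,t)\mapsto(rx,r^2t)$. A vector $y$ acts on it by $y(P)=\sum_i a_iy_i$. Define
$$\|P\|_{z,r}=\max_i|\partial_x^iP(z)|\,r^i/i!,\qquad \|P\|=\|P\|_{0,1}.$$
For degree $n$, changing $r$ by a constant factor, or $z$ by $O(r)$, changes this norm by a factor of at most $C^n$.

A *root* of $P$ is a zero of $F_P=(P,P_x)$. Its multiplicity is $\lfloor i/2\rfloor$, where $i$ is the order to which $P$ vanishes there in $x$.

**Lemma 1.** *A non-zero heat polynomial of degree $n$ has exactly $\lfloor n/2\rfloor$ roots. If $|F_R|<|F_P|$ on the boundary of a bounded open set, then $P$ and $P+R$ have equally many roots in that set.*

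Hence arbitrary values of $F_P$ at $q$ distinct nodes are interpolated by a unique $P$ of degree less than $2q$. This suggests giving each node two signed coefficients. For a set of nodes $Z$, let
$$V_Z=\mathrm{span}\{h(z),\partial_xh(z):z\in Z\}.$$

Finally, we measure how crowded a multiset $Y$ is near $z$ by the *potential*
$$U_Y(z;r)=\sum_{a\in Y}\log^+\frac1{\max\{d(z,a),r\}},\qquad U_Y(z)=U_Y(z;0).$$

## 3 Inference for the Mixture Components

The first step fits the enlarged model to $4m$ moments, with $h$ truncated accordingly.

**Proposition 1.** *Let $4m\le D$, $0<\delta<1/2$, and $y\in\mathbb R^{4m}$ with $\|y\|\le1/\delta$. A randomised algorithm using $(2^m/\delta)^{O(1)}$ operations finds, with probability at least $1/2$, a set $Z$ of $m$ nodes with $\mathrm{dist}(y,V_Z)\le\delta$.*

Success can be checked, so we may repeat the algorithm to amplify this probability.

The fitted nodes need not be close to the true ones, and their coefficients need not be positive. They do, however, determine a region that contains the true nodes. We fit a positive measure on that region by linear programming, and then thin it.

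**Proposition 2.** *For every $A\ge1$ there is $A_1\ge 1$ with the following property. Consider a positive measure of mass at most 2 on a set $Z\subset B(0,1)$ of at most $D$ nodes. In $2^{O(D)}$ operations one can find $Z'\subseteq Z$ and a new positive measure such that:*

1. *its nodes are those of $Z'$, each moved by at most $1/D$ in the $x$ direction;*
2. *the two moment vectors are within $e^{-AD}$;*
3. *$U_{Z'\setminus z}(z)\le A_1D$ for every $z\in Z'$.*

Algorithm 1 combines these steps. In it, $A_1$ is given by Proposition 2 for $A+1$, the constant $A_2$ is sufficiently large, and
$$\Gamma(z,a)=\min\{\log^+(1/d(z,a)),\,3A_1D\}.$$

> **Algorithm 1 (Moment fitting)**
>
> **Input:** A convex quadrilateral $\mathcal K\subset B(0,1)$, an integer $n\le D/4$, and $y\in\mathbb R^D$.
>
> 1. Apply Proposition 1 to the first $4n$ entries of $y$, with $m=n$ and $\delta=e^{-A_2D}$. Call the nodes $\hat z_1,\dots,\hat z_n$.
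> 2. For each choice of non-negative integers with $j_1+\dots+j_n=n$:
>    - Let $S$ contain the points $z$ of a $\delta$-net of $\mathcal K$ for which either (i) $d(z,\hat z_l)\le2e^{-3A_1D}$ for some $l$ with $j_l\ge1$, or (ii) $\sum_l(1+j_l)\Gamma(z,\hat z_l)\ge(10A_1+4)D$.
>    - Seek a positive measure on $S$ whose moments are each within $e^{-(A+1)D}$ of the corresponding entry of $y$.
> 3. Reduce the first measure found to at most $D$ nodes by Carathéodory's theorem, and apply Proposition 2.
>
> **Output:** The thinned measure.

## 4 Theory for Mixtures in Mean and Variance

### 4.1 Recovery from Moments

**Theorem 1.** *For every $A\ge1$ there is $A_2$ such that the following holds. Suppose that $y$ is within $e^{-A_2D}$ of the moment vector of a positive measure of mass at most 1 on $n\le D/4$ nodes of $\mathcal K$. With probability at least $1/2$, Algorithm 1 returns, in $2^{O(D)}$ operations, a positive measure on at most $n$ nodes whose moment vector is within $e^{-AD}$ of $y$. Its nodes lie within $1/D$ of $\mathcal K$ in the $x$ direction.*

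### 4.2 Proper Learning

**Assumption 1.** *The observations are independent with density $f=\sum_{i=1}^k w_iN(\mu_i,\sigma_i^2)$, where $\sigma_i\in[\sigma_0,\kappa\sigma_0]$ for known $\sigma_0>0$ and $\kappa>1$.*

**Theorem 2.** *Under Assumption 1, there is an algorithm which, given $k$ and $\epsilon\in(0,1/2)$, uses at most $(2k/\epsilon)^{C(\kappa)}$ observations and operations. With probability at least $0.9$ it returns a mixture $\hat f$ of at most $k$ normal densities, with standard deviations in $[\sigma_0,\kappa\sigma_0]$, such that $\|\hat f-f\|_1\le\epsilon$.*

### 4.3 Scope

The exponent depends on $\kappa$ alone. It is large, and we make no claim of practical efficiency. A coupling argument extends the guarantee, with probability $0.8$, to distributions within total variation distance $(2k/\epsilon)^{-C(\kappa)}/10$ of the model. We do not obtain the nearly linear dependence on misspecification which Liu, Li and Moitra (2022) achieve with their additional components.

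## 5 Appendix: Proofs

Write $\ell(n)=Cn\log(eD/n)$ for $1\le n\le D$, with $C$ allowed to grow between lines. This function is increasing and at most $CD$.

**Lemma 2.** *Let $P\ne0$ have degree at most $n$.*

*(a) On any connected set containing $z$ and a point at distance at least $r/10$ from $z$, the supremum of $|(P,rP_x)|$ is at least $e^{-\ell(n)}\|P\|_{z,r}$.*

*(b) If $\|R\|_{z,8r}\le e^{-\ell(n)}\|P\|_{z,r}$, then $P$ and $P+R$ have equally many roots in some set lying between $B(z,r)$ and $B(z,2r)$.*

In particular, let $I$ be the polynomial of degree less than $2q$ that interpolates $F_R$ at $q$ nodes of $B(z,r)$. Then $I$ has fewer than $q$ roots unless it is zero, whereas $F_{I-R}$ vanishes at all $q$ nodes. Therefore
$$\|I\|_{z,r}\le e^{\ell(2q)}\|R\|_{z,8r}.\tag{1}$$

**Lemma 3.** *Let $P\neq0$ have degree at most $n$ and multiset of roots $Y$. For $0<r\le1$,*
$$c\,U_Y(z;r)-\ell(n)\le\log\frac{\|P\|_{z,1}}{\|P\|_{z,r}}\le C\{U_Y(z;r)+\log(1/r)\}+\ell(n).$$

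**Lemma 4.** *Let $K\ge1$, let $\Omega\subset B(0,K)$ be open, and let $Y$ be a set of $q\le D/2$ nodes. Suppose that, for every $\rho>0$, at most $KD\rho$ of them lie within distance $\rho$ of $\partial\Omega$. Let $P,R$ have degree less than $2q$, with $F_P=F_R$ on $Y\cap\Omega$ and $F_P=0$ on $Y\setminus\Omega$. Then $\|P\|\le e^{C(K)D}\|R\|$.*

We obtain such boundaries from the weak type inequality for the Hardy–Littlewood maximal function. Given $O(D)$ real numbers and an interval of fixed length, it provides a point of that interval with $O(D\rho)$ of the numbers within distance $\rho$, simultaneously for all $\rho>0$.

### 5.1 Proof of Proposition 1

Let $N=4m$. Rescaling $t$, we may take $D=N$. We write $\Lambda$ for any quantity of size $2^{O(N)}$, and decrease $\delta$, if necessary, so that $\delta\le2^{-CN}$.

A *configuration* is an unordered set $Z$ of $m$ distinct nodes. Let $\Pi_Z$ be the orthogonal projection onto $V_Z$. Put $d_{ll'}=d(z_l,z_{l'})$, and introduce a stationary index $0$ with $d_{0l}=1+|z_l|$. We measure velocities by
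$$\|\dot Z\|_Z^2=\sum_{0\le l<l'\le m}\left\{\frac{(\dot x_l-\dot x_{l'})^2}{d_{ll'}^2}+\frac{(\dot t_l-\dot t_{l'})^2}{d_{ll'}^4}\right\}.\tag{2}$$
Nearby configurations have nearly equal norms, so we omit the base point when discussing small distances. Let $\mathcal Z_T$ be the compact set on which all $d_{ll'}$ lie in $[e^{-T},e^T]$. We take $T=CN^2\log(1/\delta)$, which is at most $1/\delta$.

Say that $Z$ *represents* $y$ if $y=\sum_l\{\alpha_lh(z_l)+\beta_l\partial_xh(z_l)\}$ with every $(\alpha_l,\beta_l)\neq0$. Two representations involve at most $2m$ nodes, so they coincide by Lemma 1. By invariance of domain, the represented vectors form an open set on which $Z(y)$ is continuous.

Where every $\beta_l\ne0$, the derivative of the representation has range spanned by $\partial_x^ih(z_l)$, $i\le3$. It is then invertible, again by Lemma 1. Thus $Z(y)$ is smooth almost everywhere. Let $s_1(y)\ge s_2(y)\ge\dots$ be the singular values of its derivative.

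**Lemma 5.** *On the ball $\|Z'-Z\|_Z\le\Lambda^{-1}$, the first two derivatives of $Z'\mapsto\Pi_{Z'}$ have norm at most $\Lambda$.*

**Lemma 6.** *Let $\xi$ be uniform on the ball of radius $\delta$ about the origin. A fixed segment in $\{\|y\|\le1/\delta\}$, translated by $\xi$, meets $\bigcup_{Z\in\partial\mathcal Z_T}V_Z$ with probability at most $1/10$.*

**Lemma 7.** *Let $\mathcal B\subset\{\|y\|\le3/\delta\}$ be a ball of radius $2\delta$, and let $\theta\le\delta^C$. Then*
$$\int_{\{y\in\mathcal B:\,Z(y)\in\mathcal Z_{2T}\}}\prod_i(1+\theta s_i(y))\,dy\le2\,\mathrm{vol}(\mathcal B).$$

**Step 1: The path.** Let $y^0=\sum_{l=1}^m\partial_xh(l/m,0)$, and put $y_\tau=(1-\tau)y^0+\tau y+\xi$ for $0\le\tau\le1$. Hermite interpolation at equally spaced points has condition number $\Lambda$. Hence $y_0$ has a representation near that of $y^0$, and Newton's method finds it to any required accuracy.

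Almost surely the segment avoids the vectors represented by fewer than $m$ nodes, since these form a set of dimension at most $N-4$. Suppose that it also avoids the set in Lemma 6. Continuity and compactness then give a continuous path $Z(y_\tau)$ in $\mathcal Z_T$ for all $\tau\in[0,1]$.

**Step 2: The search.** Let $M=\Lambda/\delta$, and let $\zeta$ be a sufficiently large fixed power of $\delta$. Divide the segment into steps of length at most $\zeta^2$. At the step ending in $y_\tau$, say that $Z\in\mathcal Z_{T+1}$ *passes* if
$$\min_{\|\dot Z\|_Z\le\zeta}\big\|(I-\Pi_Z-d\Pi_Z[\dot Z])\,y_\tau\big\|\le M\zeta^2 .$$
This is a convex problem. By Lemma 5, every configuration within $\zeta/2$ of this step of the path passes. Conversely, a passing configuration yields one within distance $\zeta$ that satisfies
$$\mathrm{dist}(y_\tau,V_Z)\le2M\zeta^2.\tag{3}$$

We build a list at each step. Around every member of the previous or current list, inspect a $\zeta/3$-net of the ball of radius $4\zeta$. A lattice of spacing $c\zeta/\sqrt N$ provides such a net with $\Lambda$ points. Add a point to the current list if it passes and is more than $\zeta$ from all current members. Stop when nothing more can be added.

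The path remains within $2\zeta$ of the list throughout the step. Indeed, any path point within $3\zeta$ of an inspected centre has a passing net point next to it, and so is within $2\zeta$ of the completed list. The claim follows by connectedness. At $\tau=1$, (3) gives $\mathrm{dist}(y,V_Z)\le2\delta$, which suffices on halving $\delta$.

**Step 3: The cost.** Consider the $N$-dimensional manifold
$$\mathcal M=\{(Z,v):Z\in\mathcal Z_{2T},\ v\in V_Z,\ \|v\|\le3/\delta\},$$
with squared norm $\|\dot Z\|_Z^2+\|\dot v\|^2$. By Lemma 5 it is, on a radius $\delta^{O(1)}$, a graph over its tangent space with second derivatives of size $\delta^{-O(1)}$. Its projection onto $v$ has singular values $\sigma_i=(1+s_i^2)^{-1/2}$, where missing $s_i$ are zero.

Fix a maximal $\zeta$-separated subset of $\mathcal M$. The ball of radius $\zeta$ about one of its points, projected and enlarged by $2M\zeta^2$, lies in an ellipsoid with semi-axes $C\zeta(\sigma_i+\theta)$. Here $\theta=\zeta\delta^{-O(1)}$. Each $\sigma_i+\theta$ varies by a bounded factor over that ball.

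The vector $y_\tau$ is uniform on a ball of radius $\delta$. Let $\mathcal B$ be the concentric ball of radius $2\delta$. Balls of radius $\zeta/4$ about the separated points are disjoint. The expected number of ellipsoids that contain $y_\tau$, and belong to configurations near $\mathcal Z_{T+1}$, is therefore at most
$$\frac{\Lambda}{\mathrm{vol}(\mathcal B)}\int_{\mathcal M\cap\{v\in\mathcal B\}}\prod_i(\sigma_i+\theta)\,d\mathrm{vol}
=\frac{\Lambda}{\mathrm{vol}(\mathcal B)}\int\prod_i(1+\theta/\sigma_i)\,dv\le\Lambda .$$
The equality uses uniqueness of representations, and the inequality is Lemma 7.

By (3), each list member is within $C\zeta$ of a configuration belonging to one of these ellipsoids. As the list is separated, its expected size is at most $\Lambda$. There are $\delta^{-O(1)}$ steps, and the work is polynomial in $1/\delta$ and the total list size. Markov's inequality completes the proof. ∎

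### 5.2 Proof of Proposition 2

For $v\in\mathbb R^D$ put $\|v\|_{(s)}=\sum_i|v_i|e^{si}$.

**Lemma 8.** *Let $s$ exceed a sufficiently large constant, and let $G\subset B(0,2e^{-s})$ have $q$ nodes, where $\max(2,D/s^3)\le q\le D/2$. Let $\pi v=\sum_{a\in G}\{\alpha_ah(a)+\beta_a\partial_xh(a)\}$ agree with $v$ in the first $2q$ entries. Then*

*(a) $\|v-\pi v\|_{(s/2)}\le e^{-qs/4}\|v\|_{(s)}$;*

*(b) $\|h(z)-\pi h(z)\|_{(s/2)}\le e^{-cU_G(z)}$ for $z\in B(0,2e^{-s})$;*

*(c) $|\alpha_a|+|\beta_a|\le\exp\{C(U_{G\setminus a}(a)+qs)\}\|v\|_{(s)}$.*

Suppose that some node $z_0$ has $U_{Z\setminus z_0}(z_0)>(A_1-1)D$. We show how to remove one node at a cost of at most $e^{-(A+1)D}$ in the moments. The displacements of the others, and the relative changes in their distances, will be at most $e^{-c\sqrt D}$. At most $D$ repetitions then prove the proposition.

Translate $z_0$ to the origin. This changes errors by a factor $C^D$, so we aim for $e^{-A'D}$ with $A'=A+C$. If two nodes are within $e^{-(A'+C)D}$, we merge them. Assume from now on that none are.

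For $s=1,2,4,\dots$, let $Z_s=Z\cap B(0,e^{-s})$ and $n_s=|Z_s|$. We shall choose a small constant $\gamma$, then a smaller constant $p$, and then large constants $n_0,s_0$. Call $s$ *active* if $s\ge s_0$ and $n_s\ge\max(n_0,D/s^2)$.

The potential at $z_0$ is at most $D+\sum_ss(n_s-1)$, and the inactive scales contribute at most $C(A)D$. Hence
$$\sum_{s\text{ active}}sn_s\ge(A_1-C(A))D.\tag{4}$$
For active $s$ and $z\in Z_s$, put $u_s(z)=U_{Z_s\setminus z}(z)$, so that
$$u_s(z)\ge sn_s/2\ge\sqrt D/2 .$$
Let $\psi_s$ be a median of $\log w(z)-\gamma u_s(z)$ over $Z_s$. It divides $Z_s$ into a lower and an upper half. Throughout, $v$ is the current moment vector minus the original one.

**Step 1: Removal.** At any active scale $s$, we can remove a node so that at most $n_s/4$ nodes lose weight and
$$\|v\|_{(s/2)}\le\exp(\psi_s-\gamma sn_s/2).\tag{5}$$

*Case 1: Some $z$ in the lower half has another node of $Z_s$ within $e^{-4\gamma u_s(z)}$.* Move its weight to that node. The error is at most $Ce^{2s}w(z)e^{-4\gamma u_s(z)}\le w(z)e^{-2\gamma u_s(z)}$, which gives (5).

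*Case 2: There is no such $z$.* For $z$ in the lower half, every term of $u_s(z)$ is then at most $4\gamma u_s(z)$. Let $G$ be a uniformly random subset of $Z_s$ of size $q=\lceil n_s/20\rceil$. By Chebyshev's inequality, $U_G(z)\ge u_s(z)/40$ with probability at least $1-C\gamma$. For some $G$, this therefore holds at $2q+1\le n_s/4$ nodes of the lower half.

Their vectors $w(z)\pi h(z)$ lie in a space of dimension $2q$. They thus satisfy a linear relation with coefficients $\lambda_z\in[-1,1]$, one of which is $-1$. Replace $w(z)$ by $(1+\lambda_z)w(z)$. By Lemma 8(b), the error is at most $\sum_zw(z)e^{-cu_s(z)/40}$. This gives (5) for small $\gamma$.

**Step 2: Absorption.** Now visit the smaller active values of $s$ in decreasing order. We claim that, if $\|v\|_{(s)}\le e^{\psi_s}$, a small adjustment produces a new error $v'$ with
$$\|v'\|_{(s/2)}\le e^{-psn_s/10}\|v\|_{(s)}.\tag{6}$$

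At least $n_s/4$ nodes of the upper half lost no weight in Step 1. Put $q=\lfloor pn_s\rfloor$ and sample $2q$ of these nodes. Markov's inequality provides a subset $G$ of size $q$ with $U_{G\setminus a}(a)\le Cp\,u_s(a)$ for every $a\in G$. For small $p$, Lemma 8(c) gives
$$|\alpha_a|+|\beta_a|\le e^{\gamma u_s(a)/100}\|v\|_{(s)}\le w(a)e^{-0.99\gamma u_s(a)}.$$

Let $\rho_a=e^{-\gamma u_s(a)/3}$, $\chi_a(z)=(1-d(z,a)/\rho_a)_+$ and $W_a=\sum_zw(z)\chi_a(z)\ge w(a)$. The supports of the $\chi_a$ are disjoint, by the bound on $U_{G\setminus a}(a)$. Move each node $z$ by $-\sum_a\beta_a\chi_a(z)/W_a$ in the $x$ direction, and subtract $\alpha_a$ from the weight of $a$.

The displacement, its Lipschitz constant, and the relative changes of weight are at most $Ce^{-\gamma sn_s/4}$. Over all stages, therefore, nodes of $Z_s$ stay in $B(0,2e^{-s})$, potentials change by at most 1, and the weights that we use change by a factor of at most 2. These changes affect only the constants above.

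On $B(0,3e^{-s})$, both $h$ and $\partial_xh$ are $Ce^{2s}$-Lipschitz in the norm $\|\cdot\|_{(s/2)}$. Taylor's theorem shows that the moment vector changes by $-\pi v$, up to an error of at most
$$Ce^{2s}\sum_a\rho_a(|\alpha_a|+|\beta_a|)\le e^{-\gamma sn_s/8}\|v\|_{(s)}.$$
Lemma 8(a) now gives (6).

**Step 3: The starting scale.** Perform Step 1 at the active scale $s^*$ that minimises
$$\Psi_s=\psi_s-\frac p{10}\sum_{\text{active }s'\le s}s'n_{s'}.$$
By induction, on reaching an active $s<s^*$ we have
$$\log\|v\|_{(s)}\le\psi_{s^*}-\frac p{10}\sum_{\text{active }s'\in(s,s^*]}s'n_{s'}\le\psi_s .$$
So Step 2 always applies, and finally $\log\|v\|_{(0)}\le\Psi_{s^*}$. Compare $\Psi_{s^*}$ with its value at the largest active scale. Since $\psi_s\le\log3$, (4) gives $\Psi_{s^*}\le-A'D$ for large $A_1$.

Every subset used above has a checkable defining property, and can be found by examining at most $2^D$ possibilities. ∎

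### 5.3 Proof of Theorem 1

Suppose that the first step succeeds, and let $\hat Z$ be its output.

**Feasibility.** Assign each true node $a$ to a nearest fitted node $\hat a$, and let $j_l$ count those assigned to $\hat z_l$. Consider a true node $z$ of weight $w\ge e^{-(A+3)D}$, and put $b=d(z,\hat z)$. If $b\le e^{-3A_1D}$, its nearest net point satisfies (i).

Otherwise, let $Y$ be the union of the true and fitted nodes. Choose $r$ between $\min(b,1)/4$ and $\min(b,1)/2$ so that, after dilation, the ball of radius $r$ about $z$ satisfies Lemma 4. Take $R=1$ in that lemma. We obtain $P$ of degree less than $4n$ with $\|P\|_{z,r}\le e^{CD}$. It equals 1 at the true nodes inside the ball, and has roots at all other points of $Y$. Since it annihilates $V_{\hat Z}$,
$$w\le e^{CD}\delta\,\|P\|_{z,1}.$$

The remaining roots of $P$ are fewer than the nodes inside the ball. The potential of all its roots, truncated at $r$, is therefore at most $U_Y(z;r)$. Also $U_Y(z;r)\ge\log(1/r)$, because $z\in Y$. Lemma 3 gives
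$$U_Y(z;r)\ge c\log(w/\delta)-CD .$$
For large $A_2$ this forces $b<1$. Every true node $a$ then satisfies
$$b\le d(z,\hat a)\le2d(z,a)+b\le6\max\{d(z,a),r\}.$$
Hence $\sum_l(1+j_l)\Gamma(z,\hat z_l)\ge U_Y(z;r)-CD\ge(10A_1+5)D$, and the nearest net point satisfies (ii).

Rounding these nodes to the net and discarding the lighter ones gives a feasible measure.

**Number of nodes.** Take any feasible $(j_l)$, and the set $Z'$ from Proposition 2. Suppose that $n_1$ of its nodes satisfy (i) and $n_2$ do not. Points of $Z'$ are at least $e^{-A_1D}$ apart, so the first $n_1$ correspond to distinct indices $l$.

Form a multiset with $1+j_l$ copies of $\hat z_l$. Remove two copies for each of those $n_1$ indices, leaving $2(n-n_1)$ copies.

At any of the other $n_2$ nodes, the removed copies contribute at most $2(A_1+1)D$ to (ii), by the potential bound on $Z'$. The remaining copies thus contribute at least $(8A_1+2)D$.

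On the other hand, let $a$ be any point and $z'$ its nearest node of $Z'$. Then $d(z,a)\ge d(z,z')/2$ for all $z\in Z'$, so
$$\sum_{z\in Z'}\Gamma(z,a)\le3A_1D+(A_1+1)D .$$
Counting in both ways gives $n_2(8A_1+2)\le2(n-n_1)(4A_1+1)$, that is, $n_1+n_2\le n$.

The accuracy follows from Proposition 2. There are at most $4^n$ linear programmes, each of size $2^{O(D)}$. ∎

### 5.4 Proof of Theorem 2

Take $\sigma_0=1$. Constants may now depend on $\kappa$. Let $L=\log(k/\epsilon)+C'$, and let $D$ be about $C''L$. We choose $C''$ and then $C'$ after all other constants.

The *windowed moments* of $g$ at $u$ are
$$\int e^{-(x-u)^2/2}\Big(\frac{x-u}{2\sqrt D}\Big)^ig(x)\,dx,\qquad0\le i<D .$$
For $N(\mu,\sigma^2)$ they equal $\omega h(z)$, where
$$\omega=\frac{e^{-(\mu-u)^2/\{2(1+\sigma^2)\}}}{\sqrt{1+\sigma^2}},\qquad z=\Big(\frac{\mu-u}{2\sqrt D(1+\sigma^2)},\ \frac{\sigma^2}{4(1+\sigma^2)}\Big).\tag{7}$$
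This correspondence is invertible. Each function integrated against $g$ is bounded in modulus by $e^{-(x-u)^2/4}$. Below, a *mixture* has standard deviations in $[1,\kappa]$ and positive weights, which need not sum to one.

**Lemma 9.** *There are constants $\vartheta\in(0,1)$ and $c_1>0$ such that the following holds with $\lambda=\vartheta\sqrt D$. Let $g,g'$ be mixtures with means within $\lambda$ of $u$, and let $g$ have mass at most 1. If their windowed moment vectors are within $e^{-D}$, then $\|g-g'\|_1\le e^{-c_1D}$.*

Split the means of such a $g$ into $O(\sqrt{D/L})$ intervals of length $\sqrt L$. On each, preserve $CL$ windowed moments by Carathéodory's theorem, and apply Lemma 9 with $CL$ in place of $D$. This approximates $g$ to error $Ce^{-L}$ using at most
$$k^*=C\sqrt{DL}\tag{8}$$
of its components, however many it had.

**Step 1: Cells.** Partition the line into cells $I_j=[j\lambda,(j+1)\lambda)$, and put $\delta=e^{-A_3D}$ for a large constant $A_3$. Components of weight below $\delta/k$ may be ignored. From $2^{O(D)}$ observations we obtain the following, with probability at least $0.99$:

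- a set of $O(k)$ cells, namely those within $C\sqrt D$ of an observation, covering the neighbourhoods of all remaining means;
- the windowed moment vector at the centre of each such cell, to error $\delta$;
- a histogram $\tilde f$ with $\|\tilde f-f\|_1\le e^{-D}$.

These follow from Hoeffding's inequality, normal tail bounds, and $\|f'\|_1\le1$. All other cells receive the zero mixture.

Call a cell *sparse* if at most $D/4$ true means lie within $C_1\sqrt D$ of its centre. The constant $C_1$ is chosen so that the other components contribute at most $\delta$ to its moment vector.

**Step 2: Candidates.** For each cell, apply Proposition 1 with $m=D/4$. This gives a vector $\hat y\in V_{\hat Z}$ within $C\delta$ of the true windowed moments. For each subset of $\hat Z$, form the corresponding partial sum of $\hat y$.

Apply Theorem 1 to every partial sum and every $n\le D/4$, with $A=2$. Take $\mathcal K$ to be the image under (7) of $|\mu-u|\le3\lambda/4$, $1\le\sigma\le\kappa$, where $u$ is the centre of the cell. Convert the outputs into mixtures, retain those of mass at most 2, and include zero. This gives a list of $2^{O(D)}$ candidates. By repetition, all calls to Proposition 1 succeed together with probability at least $0.99$.

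For the analysis, choose cuts $b_j$ with $|b_j-j\lambda|\le\lambda/4$. Let $f_j$ consist of the $k_j$ true components with means between $b_j$ and $b_{j+1}$. In the coordinates (7), these are exactly the true nodes in the quadrilateral
$$\Omega=\Big\{t_-<t<t_+,\quad b_j<u+\frac{2\sqrt D\,x}{1-4t}<b_{j+1}\Big\}.$$
Here $t_-$ ranges over a fixed interval below $1/8$, and $t_+$ over a fixed compact interval between $\kappa^2/(4+4\kappa^2)$ and $1/4$. The maximal inequality lets us choose all four sides so that Lemma 4 applies, in every sparse cell, to the union of its nearby true nodes and its fitted nodes. Each cut has to serve only two cells, and the constant $K$ does not depend on $A_3$.

Pad that union with distant points to size $D/2$. Lemma 4, with $R=H_0,\dots,H_{D-1}$, shows that the partial sum over $\hat Z\cap\Omega$ is within $e^{CD}\delta$ of the windowed moments of $f_j$. For large $A_3$, Theorem 1 and Lemma 9 apply. So the list of every sparse cell contains a mixture with at most $k_j$ components that is within $e^{-L}$ of $f_j$.

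**Step 3: Selection.** A *plan* either chooses a candidate $g_j$ for a cell or declares it *free*. Runs of free cells must be separated by at least two other cells. A candidate costs its number of components, and a free cell costs $k^*$.

A plan is *valid* if the free cells can be given mixtures $g_j$ such that
$$\int_{I_j}|\tilde f-g_{j-1}-g_j-g_{j+1}|\le Ce^{-L}\quad\text{for every }j.\tag{9}$$
These mixtures must have mass at most 2, means within $\lambda$ of the cell centre, and parameters on a grid of spacing $e^{-D}$. We evaluate (9) by binning at that spacing.

No constraint involves two free runs. Validity therefore reduces to tests on triples of candidates, and to one linear programme for each free run, given the two candidates on either side. A cheapest valid plan is then a shortest path through the states $(j,g_j,g_{j+1})$, and is found in $2^{O(D)}$ operations. The recursion either advances by one cell or jumps over a separately fitted segment, as in the anomalous segment recursion of Fisch, Eckley and Fearnhead (2018).

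Some valid plan costs at most $k$. Every non-sparse cell lies within a bounded number of cells of a *heavy* one, meaning one with $k_j\ge cD$. Declare these neighbourhoods free, and fill gaps of length one. Elsewhere use the candidates from Step 2. The mixtures $f_j$, rounded to the grid, show that this plan is valid, because each has only $e^{-cD}$ of its mass outside $I_{j-1}\cup I_j\cup I_{j+1}$. The free cells cost $C\sqrt{DL}$ per heavy cell. For large $C''$ this is at most $cD$, so the total cost is at most $\sum_jk_j\le k$.

Finally, take a cheapest valid plan and compress its free cells using (8). The sum of the resulting mixtures has at most $k$ components. By (9) and the tail bound, it is within $Cke^{-L}\le\epsilon/2$ of $f$. Normalising at most doubles the error. Since $D=O(\log(2k/\epsilon))$, the theorem follows. ∎

## 6 Supplementary Material

### 6.1 Additional Lemmata

This subsection uses the notation of Section 5.1. It relies only on Lemmata 1 and 2. Let $X$ consist of $2N$ equally spaced points spanning $[0,1]$. We call the points of $X\times\{t_0\}$, for a fixed $t_0\in[0,1]$, *probes*. Polynomials carry the Euclidean norm of their coefficients here.

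**Lemma 10.** *For $Q_1,Q_2$ of degree less than $N$, the maximum of $|\det(F_{Q_1},F_{Q_2})|$ over the probes is at least $\Lambda^{-1}\|Q_1\wedge Q_2\|$.*

**Proof of Lemma 10:** We may assume that the pair is orthonormal, and regard it as a pair of polynomials in $x$ at time $t_0$. Averaging the logarithmic distances to the zeros of $Q_1$ gives a complex circle $|x|=r\in[1,2]$ on which $|Q_1|\ge\Lambda^{-1}$.

If the Wronskian is at most $\eta$ on $X$, Lagrange interpolation bounds it by $\Lambda\eta$ on this circle. Integrating $(Q_2/Q_1)'$ around the circle gives $\|Q_2-\alpha Q_1\|\le\Lambda\eta$ for some $\alpha\in\mathbb C$. The left side is at least 1. ∎

For a set $Y$ of $2m$ distinct nodes, put $\Delta(Y)=\det[h(a),\partial_xh(a)]_{a\in Y}$. This is non-zero by Lemma 1.

**Lemma 11.** *(a) If every pair in $Y$ moves with $|\dot x-\dot x'|\le d(z,z')$ and $|\dot t-\dot t'|\le d(z,z')^2$, then $|\dot\Delta|\le\Lambda|\Delta|$.*

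*(b) Suppose that a subset $J$ of $j$ nodes lies in $B(0,1)$, and that the others have $|z|\ge4$. If $J$ is dilated by $s\in(0,1]$, then $\Delta$ becomes $s^w\phi(s)$. Here $w$ depends only on $j$, and $\phi$ is a polynomial with $|\phi'|\le\Lambda|\phi|$ on $(0,1]$.*

**Proof of Lemma 11:** Begin in the situation of (b). Let $g_0,\dots,g_{2j-1}$ be the basis of $V_J$ with $g_i(H_{i'})=\mathbb 1\{i=i'\}$ for $i'<2j$. By (1), $\|g_i\|\le\Lambda$.

The polynomials of degree less than $N$ with roots on $Y\setminus J$ form a space of dimension $2j$. Let $(Q_i)$ be its basis dual to $(g_i)$. Each $Q_i$ has fewer than $j$ roots in $B(0,2)$, while $F_{Q_i-H_i}$ vanishes on $J$. By Lemma 2(b), $\|Q_i\|\le\Lambda$.

Translating $J$ with velocity $(a,b)$ gives
$$|\dot\Delta/\Delta|=\Big|\sum_ig_i\big((a\partial_x+b\partial_t)Q_i\big)\Big|\le\Lambda(|a|+|b|).\tag{10}$$
Dilating $J$ replaces $g_i(H_{i'})$ by $s^{i'-i}g_i(H_{i'})$, which has derivative at most $\Lambda$. Up to a constant and a power of $s$, $\Delta$ is the determinant pairing these functionals with the fixed space above. Its logarithmic derivative is $\sum_i\dot g_i(Q_i)$, with the dual basis taken at $s$. This proves (b).

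For (a), call $J\subseteq Y$ a *cluster* if its distance $\mathrm{sep}(J)$ from $Y\setminus J$ exceeds $4\,\mathrm{diam}(J)$. Singletons and $Y$ are clusters, and any two clusters are nested or disjoint.

Enlarge a proper cluster $J$ by repeatedly adding a nearest point. After the first addition its diameter is at most $2\,\mathrm{sep}(J)$. Each later addition multiplies the diameter by at most 5, until another cluster is reached. So the parent of $J$ has diameter at most $\Lambda\,\mathrm{sep}(J)$.

Choose a representative of each cluster. The motion is a global translation, which preserves $\Delta$, plus a translation of each cluster by the velocity of its representative relative to that of its parent. Dilate so that $\mathrm{sep}(J)=4$, and apply (10) to each of these at most $4m$ translations. ∎

### 6.2 Proofs of the Lemmata Stated Earlier

**Proof of Lemma 1:** For $t<0$, $H_i(\cdot,t)$ is a rescaled Hermite polynomial with $i$ simple real zeros. For $t>0$, its only real zero is a simple zero at $x=0$, present when $i$ is odd. Hence $F_{H_i}$ can vanish only at the origin.

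On a loop around the origin, each simple zero contributes half a turn to the winding number of $F_{H_i}$, with sign determined by the direction of travel in $x$. The winding number is therefore $-\lfloor i/2\rfloor$.

Expand $P$ in translates of the $H_i$ about any point. After dilation, the lowest term dominates near that point, and the highest dominates at infinity. Thus roots are isolated, each has index equal to minus its multiplicity, and the indices sum to $-\lfloor n/2\rfloor$. The second claim is homotopy invariance of the degree. ∎

**Proof of Lemma 2:** Take $z=0$ and $r=1$.

(a) Substitute $x=\rho\tilde x$ and $t=\rho^2(D/n)\tilde t$, where $\rho=\sqrt{n/D}/20$, and drop the tildes. Now $P_t=P_{xx}/(2n)$. The new coefficient norm $M$ is at least $\rho^n\|P\|$, and the connected set reaches the boundary of $[-1,1]^2$.

Let $\eta$ be the supremum in question. The set $\{|F_P|\le\eta\}\cap[-1,1]^2$ is bounded by an algebraic curve of degree $O(n)$, whose length is $O(n)$ by Crofton's formula. By following a straight segment with detours along this boundary, we find in the set a path of length $O(n)$ from $0$ to a point $(x_1,t_1)$ on the edge of the square.

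For complex $\zeta$, put
$$E=e^{-n(\zeta x+\zeta^2t/2)},\qquad\Phi=E\sum_{i\ge0}(n\zeta)^{-i}\partial_x^iP .$$
Differentiation gives $\Phi_x=-n\zeta EP$ and $\Phi_t=-E(n\zeta^2P+\zeta P_x)/2$.

On the circle $|\zeta|=K\ge1$, the function $\mathrm{Re}(\zeta x_1+\zeta^2t_1/2)$ is a trigonometric polynomial of degree two with mean zero and a coefficient of size at least $K/2$. It therefore exceeds $cK$ on an arc of fixed angle. On this arc, $|\Phi(x_1,t_1)|\le C^ne^{-cKn}M$.

Meanwhile, $\Phi(0)$ is a polynomial of degree at most $n$ in $1/\zeta$, with a coefficient of size at least $e^{-n}M$. By Lagrange interpolation, it exceeds $(CK)^{-n}M$ in modulus somewhere on the arc. Fix $K$ so large that this is at least twice the preceding bound. Integrating $d\Phi$ along the path gives $\eta\ge e^{-Cn}M$, as required.

(b) On $B(0,2)$ we have $|F_R|\le C\|R\|_{0,8}$. Choose a level $\eta$ above this bound but small enough that, by (a), every component of $\{|F_P|\le\eta\}\cap B(0,3)$ has diameter at most $1/5$. There are finitely many components. Apply Lemma 1 to a small neighbourhood of the union of $B(0,1)$ and the components that meet it. ∎

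**Proof of Lemma 3:** Rescaling $t$ to make $D=n$ changes the potential by at most $n\log(D/n)$. So assume $D=n$ and $z=0$.

Let $\nu(s)$ be the index maximising $|a_i|e^{-is}$, which is non-increasing in $s$. Let $N(s)$ count the roots in $B(0,e^{-s})$. With $S=\log(1/r)$,
$$\log\frac{\|P\|_{0,1}}{\|P\|_{0,r}}=\int_0^S\nu(s)\,ds,\qquad U_Y(0;r)=\int_0^SN(s)\,ds .$$
Let $s$ exceed a large constant $s_0$. We apply Lemma 2(b) at radius $e^{-2s}$, noting that $\ell(Cb)\le bs/2$ whenever $b\ge D/s^2$. Degrees are capped at $D$ where necessary.

*Part 1: Upper bound on $N$.* If $\nu(s)=0$, the constant term dominates and $N(2s)=0$. Otherwise put $b=\max\{\nu(s),\lceil D/s^2\rceil\}$. For $i>2b$,
$$|a_i|(8e^{-2s})^i\le(8e^{-s/2})^i\|P\|_{0,e^{-2s}}\le e^{-bs/2}\|P\|_{0,e^{-2s}} .$$
Discarding these terms leaves at most $b$ roots. Hence $N(2s)\le2\nu(s)+D/s^2$, and integration gives the first inequality.

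*Part 2: Lower bound on $N$.* Suppose that $b=\nu(4s)\ge\max(8,D/s^2)$ and $\nu(s)\le16b$. Terms with $i>32b$ can be discarded as before. For $i<b/2$,
$$|a_i|(8e^{-2s})^i\le8^be^{-bs}\|P\|_{0,e^{-2s}},$$
so these can be discarded too. What remains has a root of multiplicity at least $b/8$ at the origin. Thus $N(s)\ge b/8$. In every case, therefore,
$$\nu(4s)\le8N(s)+8+D/s^2+\nu(s)/16 .$$
Integrate over $[s_0,S/4]$ and absorb the last term into the left side. This gives the second inequality. ∎

**Proof of Lemma 4:** Normalise $R$ so that the supremum of $|F_R|$ on $B(0,K+10)$ is $1/2$. Suppose that $\|P\|\ge e^{C'D}$, with $C'$ large in terms of $K$. Let $E=\{|F_P|\le1\}\cap B(0,K+10)$, and let $\varphi$ denote distance from $\partial\Omega$.

Call $\rho$ *good* if every component of $E$ that meets $\{\varphi\le4\rho\}$ has diameter less than $\rho$. By Lemma 2(a), $\rho=1$ is good.

Let $\rho\le1$ be good. A component containing a point of $Y\cap\Omega$ with $\varphi>3\rho$ then lies in $\Omega\cap\{\varphi>\rho\}$. By Lemma 1, $P$ has as many roots in it as $P-R$, and hence at least as many as it has points of $Y$. Also, $P$ has roots on $Y\setminus\Omega$, and at most $q-1$ roots in all. Consequently
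$$\#\{\text{roots of }P\text{ with }\varphi\le\rho\}\le\#\{a\in Y:\varphi(a)\le3\rho\}-1\le3KD\rho-1.\tag{11}$$

In particular, no $\rho<1/(3KD)$ is good. Let $\rho<1$ be the largest power of $1/2$ that is not good, so that $\rho\ge1/(6KD)$. Some component of diameter at least $\rho$ contains a point $z$ with $\varphi(z)\le4\rho$.

By (11) at the larger scales, $P$ has at most $CKDr$ roots in $B(z,r)$ for every $r\ge\rho$. Their potential truncated at $\rho$ is thus at most $CKD$. Lemma 3 gives $\|P\|_{z,\rho}\ge e^{(C'-C(K))D}$. This contradicts Lemma 2(a) on that component. ∎

**Proof of Lemma 5:** Choose $t_0\in[0,1]$ at least $1/(2m+2)$ away from every $t_l$. Let $Y$ be a set of $m$ probes maximising $|\Delta(Z\cup Y)|$. By Lemma 11(a), each determinant $\Delta(Z'\cup Y')$, for a set $Y'$ of $m$ probes, varies by a factor of at most 2 on the stated ball.

For $a\in Y$, let $Q_{a,1},Q_{a,2}$ have roots on $Z'\cup Y\setminus a$, and take the values $F(a)=(1,0)$ and $(0,1)$ respectively. By Cramer's rule, their Wronskian at a probe $a'$ is
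$$\Delta(Z'\cup(Y\setminus a)\cup a')/\Delta(Z'\cup Y),$$
which is at most 4 in modulus. Lemma 10 gives $\|Q_{a,1}\wedge Q_{a,2}\|\le\Lambda$. Every unit combination of the pair has norm at least $\Lambda^{-1}$, by its value at $a$. Both polynomials therefore have norm at most $\Lambda$.

These $2m$ polynomials form a basis of $V_{Z'}^\perp$ with singular values in $[\Lambda^{-1},\Lambda]$. Along a line, $\Delta$ and $\Delta Q_{a,i}$ are polynomials of degree at most $N^2$. Markov's inequality for derivatives of polynomials bounds the first two derivatives of the basis, and hence those of $\Pi$, by $\Lambda$. ∎

**Proof of Lemma 6:** Put $\eta=\delta^{C'N}$ for a large constant $C'$, and choose the constant in $T$ so that $T\ge2(m+2)\log(2/\eta)$. Every $Z\in\partial\mathcal Z_T$ has one of two properties:

1. Some $J\subseteq Z$ with $|J|\ge2$ has $\mathrm{diam}(J)\le\eta\min\{1,\mathrm{sep}(J)\}$.
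2. For some $K\ge1$, every node has $|z|\le K$ or $|z|\ge K/\eta$, and the latter occurs.

Indeed, if a pair is at distance $e^{-T}$, we obtain the first by successively adding nearest points to it. If a distance is $e^T$, the pigeonhole principle gives the second.

In the first case, shrink $J$ towards one of its points $z^*$. In the second, dilate the outer nodes to infinity. Up to a global dilation, the latter amounts to shrinking the inner nodes and the probes. In either case Lemma 11(b) applies, with the actual configuration at a parameter $s_0\le\Lambda\eta$.

Ratios of determinants for different probe sets thus vary by a bounded factor for $0<s\le\Lambda^{-1}$. As in Lemma 5, the basis $Q(s)$ is bounded by $\Lambda$ there. By Cramer's rule $\phi(s)Q(s)$ is a Laurent polynomial of degree $N^{O(1)}$, and boundedness makes it a polynomial. Markov's inequality for derivatives then shows that $\Pi_Z$ is within $\Lambda\eta$ of its limit as $s\to0$.

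In the first case, the limiting annihilator consists of the polynomials which vanish to order $2|J|$ at $z^*$ and have roots on $Z\setminus J$. In the second, with $q$ outer nodes, it consists of the polynomials of degree less than $N-2q$ with roots at the inner nodes. In both cases the limit lies in the stated space, which has dimension $2m$ by Lemma 1. So the limit depends on the positions of at most $m-1$ nodes. It is $\Lambda$-Lipschitz in them, by passing to the limit in Lemma 5.

Specify a minimum spanning tree on these nodes and the index 0. Specify each edge to relative accuracy $\eta/N^C$ in the coordinates of (2). This covers the subspaces $V_Z$, to accuracy $\Lambda\eta$, by at most $N^{CN}T^m\eta^{-(2m-2)}$ subspaces.

Their relevant bounded parts are each covered by $(C/(\delta\eta))^{2m}$ balls of radius $\eta$, and the segment by $C/(\delta\eta)$ such balls. A given pair of centres is brought within $\Lambda\eta/\delta$ with probability at most $(\Lambda\eta/\delta^2)^N$. The union bound is $\eta\,\delta^{-CN}T^m$, which is below $1/10$ for large $C'$. ∎

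**Proof of Lemma 7:** It suffices to show that $\int s_1\cdots s_j\,dy\le\delta^{-Cj}\mathrm{vol}(\mathcal B)$ for each $j$. Indeed, the product in the lemma is at most $\sum_j(N\theta)^js_1\cdots s_j$.

Regard the terms whose squares appear in (2) as linear forms in $\dot y$. By the Cauchy–Binet formula, $s_1\cdots s_j$ is at most $N^{Cj}$ times the norm of a wedge product of $j$ of them. These involve a set $S$ of $q\le2j$ nodes.

Take a minimum spanning tree on $S\cup\{0\}$, and let $\tau_1,\dots,\tau_{2q}$ be the forms belonging to its edges. Each edge on the tree path between two points is no longer than their distance. So every form for a pair in $S\cup\{0\}$ is a combination of the $\tau_i$ with coefficients at most 1 in modulus.

All $2q$ singular values of $\dot y\mapsto(\tau_i(\dot y))_i$ are at least $\delta^C$. To see this, take a unit vector of edge velocities, and extend it to a motion of all nodes with norm $N^{O(1)}$. This is possible by McShane's extension theorem, applied to an ultrametric within a factor $m$ of $d$, and to its square. By Lemma 5, the curve $\Pi_{Z(s)}y$ realises that motion with $\|\dot y\|\le\Lambda/\delta$. It follows that
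$$s_1\cdots s_j\le\delta^{-Cj}\|\tau_1\wedge\dots\wedge\tau_{2q}\|.$$

The $\tau_i$ span a space of polynomials. Apply Lemma 10 with $t_0=0$ to an orthonormal pair in it, restrict to the polynomials with a root at the resulting probe, and repeat. We obtain a set $Y$ of $q$ probes with
$$\|\tau_1\wedge\dots\wedge\tau_{2q}\|\le\Lambda^q\,|\det(\tau|_{V_Y})|.$$

Fix $Y$, the shape of the tree, and a translate of $V_Y$. On this translate, the positions of $S$ determine $y$, unless a node coincides with a probe, which happens on a null set. Indeed, two representations that share $S$, together with the probes, involve at most $q+2(m-q)+q=2m$ nodes. By Lemma 1, the probe coefficients of their difference must vanish.

We may therefore change variables from $y$ to the positions of $S$. The integral of $|\det(\tau|_{V_Y})|$ over the translate, summed over the choices of $S$, is at most
$$\int\prod_{\text{edges }e}d_e^{-3}\prod_{l\in S}dx_l\,dt_l\le(CT)^q .$$
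There are $N^{Cq}$ choices of probes and tree. The projection of $\mathcal B$ onto $V_Y^\perp$ has volume at most $(CN/\delta)^{2q}\mathrm{vol}(\mathcal B)$. Fubini's theorem gives the claim. ∎

**Proof of Lemma 8:** For $i\ge2q$, let $P_i$ be $H_i$ minus its interpolant on $G$. Entry $i$ of $v-\pi v$ is $v(P_i)$, and the earlier entries are zero. By (1),
$$\|P_i\|_{0,2e^{-s}}\le e^{\ell(i)-si},\qquad\text{where }\ell(i)\le si/8 .$$
Summing $e^{si/2}|v(P_i)|\le e^{-3si/8}\|v\|_{(s)}$ over $i\ge2q$ proves (a).

For (b), dilate $B(0,2e^{-s})$ to the unit ball and let $r\to0$ in Lemma 3. This gives
$$|P_i(z)|\le\exp\{\ell(i)-si-c(U_G(z)-qs)\}.$$
We may assume $c\le1/4$. Then $e^{si/2}|P_i(z)|\le e^{-si/4-cU_G(z)}$, and we sum over $i$.

For (c), each of $\alpha_a,\beta_a$ equals $v(P)$ for a polynomial of degree less than $2q$ with $|F_P(a)|=1$, whose roots are exactly $G\setminus a$. Let $r$ be one third of the distance from $a$ to $G\setminus a$. Subtracting the linear part of $P$ at $a$ creates a root there, so Lemma 2(b) gives $\|P\|_{a,r}\le e^{\ell(2q)}$. Lemma 3 then gives $\|P\|\le\exp\{CU_{G\setminus a}(a)+\ell(2q)\}$, which suffices. ∎

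**Proof of Lemma 9:** Take $u=0$, and let $v=e^{-x^2/2}(g-g')$. Both windowed mixtures have mass at most 2, nodes in $B(0,1)$, and variances at least $1/2$. For $|\xi|\le\sqrt D/50$, Taylor's theorem bounds the Fourier transform by
$$|\hat v(\xi)|\le e^{2\sqrt D|\xi|}e^{-D}+4\frac{(2\sqrt D|\xi|)^D}{D!}\le e^{-cD}.$$
For all $\xi$ we also have $|\hat v(\xi)|\le4e^{-\xi^2/4}$. Fourier inversion gives $\|v\|_\infty\le e^{-c_0D}$ for an absolute constant $c_0$.

Choose $\vartheta$ so that $8\vartheta^2\le c_0/2$. Then $|g-g'|\le e^{-c_0D/2}$ on $[-4\lambda,4\lambda]$. Each component has at most a fraction $e^{-cD}$ of its mass outside this interval. This shows first that $g'$ has mass at most 2, and then that $\|g-g'\|_1\le e^{-c_1D}$. ∎
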